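# Outlier-Robust Phase Retrieval at Every Rank: Optimal Sample Complexity and a Sharp Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In outlier-robust phase retrieval, an adversary replaces an $\epsilon$-fraction of the pairs $(a_i,\langle a_i,x\rangle^2)$, where the $a_i\in\mathbb R^d$ are Gaussian. Known nearly-linear-time algorithms recover one fixed real signal from $\widetilde O(d)$ samples when $\epsilon$ is a small constant.

We solve the more general problem of recovering a positive semidefinite matrix $M$ of rank $r$ from corrupted pairs $(a_i,a_i^\top Ma_i)$. Our algorithm uses the optimal number $n=O(dr)$ of samples at every precision. It runs in time $\widetilde O(ndr)$, or $nd^{1+o(1)}$ when $r\le d^{0.31}$. Its guarantee holds for all $M$ simultaneously, is stable under noise, and does not involve the condition number. It tolerates $\epsilon=(1-o(1))/\sqrt{\pi r}$ as $r$ grows, and a low-degree lower bound matches this threshold, including the constant. In particular, real and complex phase retrieval can be solved robustly from $O(d)$ samples in nearly-linear time.

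## 1 Introduction

Phase retrieval asks for a signal given the squared magnitudes of linear measurements. If the signal is an incoherent mixture of modes $x_1,\dots,x_r$, the detector records $\sum_j\langle a,x_j\rangle^2=a^\top Ma$, where $M=\sum_jx_jx_j^\top$. The same measurements arise in covariance sketching [5].

**Definition 1.1** (Rank-$r$ Phase Retrieval). An unknown matrix $M\in\mathbb R^{d\times d}$ is positive semidefinite (PSD) and has rank at most $r$, where $1\le r\le d$. The goal is to compute $M$ from the pairs $(a_i,a_i^\top Ma_i)_{i=1}^n$.

Real phase retrieval is the case $r=1$. Complex phase retrieval is an instance of the case $r=2$ in dimension $2d$.

**Definition 1.2** ($\epsilon$-Corruption). A list of $n$ samples is $\epsilon$-corrupted if an adversary, after reading the whole list, has overwritten at most $\epsilon n$ of its entries. The untouched indices form the set $G$, and $B=[n]\setminus G$.

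The paper [1] introduced phase retrieval under this model. Its main theorem treats a fixed real unit vector. It gives error $\Delta$ with probability $0.8$, in nearly-linear time, from $\widetilde O(d\log^2(1/\Delta))$ samples. That paper asks whether the factors of $\log(1/\Delta)$ can be reduced by reusing samples, and proposes extending its results to other nonconvex problems. We study the following problem, in which the adversary also chooses the signal.

**Problem 1.3** (Outlier-Robust Rank-$r$ Phase Retrieval). Draw $\bar a_1,\dots,\bar a_n$ independently from $\mathcal N(0,I_d)$. Having seen them, the adversary picks $M\succeq0$ of rank at most $r$ and noise $\xi\in\mathbb R^n$. The input $(a_i,y_i)_{i=1}^n$ is an $\epsilon$-corruption of $(\bar a_i,\bar a_i^\top M\bar a_i+\xi_i)_{i=1}^n$. The goal is to approximate $M$ in Frobenius norm. The noise level $\nu=\frac1n\sum_{i\in G}|\xi_i|$ is not known to the algorithm.

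> *How much corruption can a fast algorithm tolerate when the number of samples is proportional to the number of unknowns?*

### 1.1 Our Results and Contributions

**Theorem 1.4** (Main, Informal). *Fix $\delta>0$. Suppose that $\epsilon\le c/\sqrt r$ for a universal constant $c>0$, or that $r\ge r_0(\delta)$ and $\epsilon\le(1-\delta)/\sqrt{\pi r}$. Then $n=O(dr)$ samples suffice to compute, with high probability and in time $\widetilde O(ndr\log(1/\Delta))$, a PSD matrix $X$ of rank at most $r$ with*
$$\|X-M\|_F\le\Delta\|M\|_F+O(\nu).$$

The formal statement is Theorem 3.1. The sample size is optimal up to a constant, since $M$ has $\Theta(dr)$ degrees of freedom.

| | Main theorem of [1] | This paper, $r=1$ | This paper, general $r$ |
|---|---|---|---|
| Samples | $\widetilde O(d\log^2(1/\Delta))$ | $O(d)$ | $O(dr)$ |
| Time | $\widetilde O(nd\log(1/\Delta))$ | $\widetilde O(nd\log(1/\Delta))$ | $\widetilde O(ndr\log(1/\Delta))$ |
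| Signals | one fixed unit vector | all vectors at once | all $M$ at once |
| Corruption | small constant | small constant | $(1-o(1))/\sqrt{\pi r}$ |
| Noise | none | arbitrary | arbitrary |

Our second result is evidence that efficient algorithms cannot pass $1/\sqrt{\pi r}$ at this sample size.

**Theorem 1.5** (Lower Bound, Informal). *Let $r=d^{o(1)}$ and $\epsilon\ge(1+\delta)/\sqrt{\pi r}$. Polynomials of degree $d^{o(1)}$ need $d^{2-o(1)}$ samples to distinguish corrupted noiseless measurements from data in which $y$ is independent of $a$.*

The formal statement is Theorem C.1. The barrier is computational: with $O(dr)$ samples, $M$ remains identifiable under a constant fraction of corruption at every rank (Appendix C).

### 1.2 Our Approach and Techniques

As in [1], the algorithm has two steps. Here the first step ignores the responses, and the second starts from zero.

**Step 1: Robust Spectral Reweighting.** We find weights under which the corrupted vectors contribute at most $(\epsilon+o(r^{-1/2}))I$ to the second-moment matrix, apart from a term of small Frobenius norm. This is a deterministic property of the weighted data. It holds against every later iterate, so no fresh samples are needed.

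**Step 2: Robust Subgradient Descent.** We run a subgradient method on the absolute deviation of the residuals from their median, with a trace penalty. For $X\succeq0$, the error $D=X-M$ has a negative part $D_-$ of rank at most $r$. The good samples contribute at least about $\frac2{\sqrt{\pi r}}\operatorname{tr}D_-$ to the correlation between the subgradient and $D$. The outliers and the penalty together cost about $2\epsilon\operatorname{tr}D_-$. Comparing the two gives the threshold.

Keeping the iterates of low rank is the main difficulty, because the outliers can give the subgradient $\Omega(d)$ eigenvalues as large as those of the signal. We choose the penalty adaptively so that the rank grows by only $O(r)$ per step. The $j$-th step then contracts our error bound by $1-\Omega(1/j)$. Since the harmonic series diverges, constantly many steps pay for a truncation back to rank $r$.

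### 1.3 Related and Prior Works

**Phase Retrieval.** Buna and Rebeschini [3] added heavy-tailed noise to the model of [1], using an exponential-time initialization. Das and Batra [7] obtained time $\widetilde O(n^2d)$. They also found an error in a concentration argument of [1], and report that a 2025 revision by Dong et al. claims to repair it. We use no result of [1]. Das, Chatterjee and Batra [8] obtained $\widetilde O(d)$ samples and $\widetilde O(nd)$ time for a class of single-index models. All of these results concern a single fixed vector and lose logarithmic factors in the sample size. For centered random noise, the error bounds of [3, 7, 8] shrink with $\epsilon$. Our bound is for worst-case noise and does not.

**Low-Rank Recovery.** Without outliers, $O(dr)$ rank-one measurements suffice for convex programming [5]. Foucart and Subramanian [13] gave a sign-based hard thresholding method, and we borrow their idea of truncating the subgradient. Corruption of the responses alone is treated in [4, 20, 23]. The fact that the error has at most $r$ eigenvalues of one sign is used in [23]. The closest result allowing corrupted measurement operators is due to Li et al. [19]. It concerns dense Gaussian sensing matrices, uses $\widetilde O(d^2r^2/\epsilon)$ samples, and requires $\epsilon=O((r\operatorname{cond}(M))^{-3})$.

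**High-Dimensional Robust Statistics.** Filtering the covariates before fitting a robust loss is an idea of Pensia, Jog and Loh [22]. Our pruning step uses matrix-power potentials as in [10, 15], and our use of matrix multiplicative weights follows [2, 12]. Geometrically decreasing steps for sharp objectives are classical [14]. The lower bound combines moment matching conditional on the response [11] with the low-degree method [16].

### 1.4 Roadmap

Section 2 lists the tools we use. Section 3 derives the main theorem from two lemmas, which are proved in Sections 4 and 5. Section 6 discusses what remains open. Appendices A and B contain the probabilistic estimates, and Appendix C proves the lower bound.

## 2 Preliminary and Background

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $k$-th largest singular value is $\sigma_k$. The letter $H$ always denotes a symmetric matrix, with positive and negative parts $H=H_+-H_-$. A density matrix is a PSD matrix of trace one. For $a\sim\mathcal N(0,I)$, put
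$$q(H)=a^\top Ha-\operatorname{tr}H,\qquad q_i(H)=\bar a_i^\top H\bar a_i-\operatorname{tr}H.$$
Then $\mathbb Eq(H)=0$ and $\mathbb Eq(H)^2=2\|H\|_F^2$. The letters $c,C$ denote universal constants.

We count real arithmetic operations, and charge the customary $O(k^3)$ for diagonalizing a symmetric $k\times k$ matrix. Low-rank matrices are stored in factored form. The notation $\widetilde O$ hides powers of $\log n$, $\log(1/p)$ and $\log\log(1/\Delta)$, where $p$ is a failure probability. A *block product* multiplies the $n\times d$ data matrix, or its transpose, by a matrix with $r$ columns.

**Splitting a Matrix.**

**Lemma 2.1.** *Let $S$ be symmetric, with $|\langle S,H\rangle|\le b\|H\|_F+t\|H\|_*$ for all $H$. Then some symmetric $Y$ satisfies $\|S-Y\|_2\le t$, $\|Y\|_2\le\|S\|_2$ and $\|Y\|_F\le b$.*

*Proof.* Let $Y$ be obtained by soft-thresholding the eigenvalues of $S$ at level $t$. Then $\langle S,Y\rangle=\|Y\|_F^2+t\|Y\|_*$. Apply the hypothesis to $H=Y$. ∎

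**Matrix Multiplicative Weights.**

**Lemma 2.2** (see [2]). *Let $Z_1,\dots,Z_N$ be symmetric $d\times d$ matrices with $\|Z_t\|_2\le1$, and let $0<\gamma\le1$. Let $U_t$ be the density matrix proportional to $\exp(\gamma\sum_{s<t}Z_s)$. Then*
$$\lambda_{\max}\Big(\sum_tZ_t\Big)\le\sum_t\langle Z_t,U_t\rangle+\gamma N+\frac{\ln d}{\gamma}.$$

**Sketching.** An *$\omega$-sketch* of a density matrix $U$ is a density matrix $\widehat U$ such that $\|\widehat U-U\|_F\le\omega$ and $|a_i^\top(\widehat U-U)a_i|\le\omega\,a_i^\top Ua_i$ for all $i\in[n]$.

**Lemma 2.3.** *Let $n\ge d$, $0<\omega<1$ and $U=P^2/\operatorname{tr}P^2$ with $P$ symmetric. Let $\Omega$ be a $d\times k$ standard Gaussian matrix with $k\ge C\omega^{-2}\log(n/p)$. With probability at least $1-p$, the matrix $P\Omega\Omega^\top P/\|P\Omega\|_F^2$ is an $\omega$-sketch of $U$.*

*Proof.* Bernstein's inequality and a union bound give two facts. First, $\|P\Omega\|_F^2$ and all the $\|\Omega^\top Pa_i\|_2^2$ are within a factor $1\pm\omega/4$ of their means. Second, in an eigenbasis of $P$, all entries of $\Omega\Omega^\top/k-I$ have modulus at most $\omega/4$. The second fact gives $\|P(\Omega\Omega^\top/k-I)P\|_F\le\frac\omega4\operatorname{tr}P^2$. Normalizing proves both properties. ∎

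To sketch $U\propto e^Z$, apply the lemma with accuracy $\omega/3$ to the Taylor polynomial $P$ of $e^{Z/2}$ of degree $O(1+\|Z\|_2+\log(1/\omega))$. This approximation changes each eigenvalue of $U$ by a factor in $1\pm\omega/3$.

**Computing the Top Singular Subspace.**

**Lemma 2.4** ([21]). *Given a symmetric matrix $Z$, an integer $k$ and $\omega\in(0,1)$, one can compute with probability $1-p$ an orthogonal projector $P_0$ of rank at most $k$ and a number $t$ with*
$$\|(I-P_0)Z\|_2\le t\le(1+\omega)\,\sigma_{k+1}(Z).$$
*This takes $\widetilde O(1/\omega)$ products of $Z$ with $d\times k$ matrices and $\widetilde O(dk^2/\omega)$ further time.*

Theorem 1 of [21] gives the projector with constant probability. To get the stated form, repeat it, estimate each residual norm by the power method, and keep the best run. If $k\ge d$, take $P_0=I$ and $t=0$.

## 3 Overview

**Theorem 3.1** (Main). *There are universal constants $C_0,C_1,c_1>0$ with the following property. In Problem 1.3, let $\delta\in(0,1)$ and suppose that*
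$$\epsilon\sqrt{\pi r}+C_0\sqrt\epsilon\le1-\delta,\qquad n\ge C_1\delta^{-4}dr.\tag{1}$$
*There is an event $\mathcal E$, depending only on $\bar a_1,\dots,\bar a_n$, of probability at least $1-4\exp(-c_1\delta^4n/r)\ge0.99$, on which the following holds for every $M$, every $\xi$ and every corruption.*

*Given the input, the parameters $r,\epsilon,\delta$, and $\Delta,p\in(0,1/2)$, our algorithm returns $X\succeq0$ of rank at most $r$. With probability at least $1-p$ over its own randomness,*
$$\|X-M\|_F\le\Delta\|M\|_F+2400\,\nu/\delta.\tag{2}$$
*Its running time is $K_\delta\cdot\widetilde O(ndr\log(1/\Delta))$, where $K_\delta=\exp(O(\delta^{-6}))$. If $r\le d^{0.31}$, the factor $ndr$ can be replaced by $nd^{1+o(1)}$.*

Taking $\delta=1/2$ covers $\epsilon\le c/\sqrt r$ at every rank. Since $C_0\sqrt\epsilon=O(r^{-1/4})$, condition (1) also covers the second case of Theorem 1.4, after halving $\delta$.

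We assume (1) from now on and fix the parameters
$$\eta=\frac1{\sqrt r},\quad\zeta=\Big(\frac\delta{400}\Big)^2,\quad\beta=\sqrt\epsilon+\sqrt\zeta,\quad\lambda=\epsilon+10\zeta\eta,\quad\ell=\lceil\ln n\rceil.$$
We take $C_0\ge200$. Then $\beta\le1/100$, $\epsilon\le\eta/\sqrt\pi$ and $\lambda\le\eta$. A vector $w\in[0,1]^n$ is *admissible* if
$$\sum_{i\in G}w_i\ge(1-2\epsilon-\zeta\eta)n.$$
The event $\mathcal E$ is defined in Lemma 4.1. The theorem rests on two lemmas.

**Lemma 3.2** (Robust Spectral Reweighting). *On $\mathcal E$, with probability at least $1-p/2$, Algorithm 1 returns an admissible $w$ such that*
$$\frac1n\sum_{i\in B}w_i|a_i^\top Ha_i|\le(\epsilon+7\zeta\eta)\|H\|_*+6\beta\|H\|_F\quad\text{for all }H.\tag{3}$$
*Up to factors polynomial in $1/\delta$, it uses $\widetilde O(1)$ block products and $\widetilde O(nd)$ further time.*

**Lemma 3.3** (Robust Subgradient Descent). *On $\mathcal E$, given an admissible $w$ satisfying (3), Algorithm 2 achieves (2) with probability at least $1-p/2$. It uses $K_\delta\widetilde O(\log(1/\Delta))$ block products and $K_\delta\widetilde O(nd\log(1/\Delta))$ further time.*

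*Proof of Theorem 3.1.* Lemma 4.1 bounds the probability of $\mathcal E$. Run Algorithms 1 and 2 on the same samples. A block product takes time $O(ndr)$. For $r\le d^{0.31}$, a $d\times d$ matrix can be multiplied by a $d\times r$ matrix in time $d^{2+o(1)}$ [17]. A block product consists of $\lceil n/d\rceil$ such multiplications. ∎

**Corollary 3.4** (Real and Complex Phase Retrieval). *Let $\epsilon$ be below a universal constant and let $n\ge Cd$. Suppose the uncorrupted measurements are $|\langle\bar a_i,x\rangle|^2+\xi_i$, with real or complex standard Gaussian $\bar a_i$. With probability $1-e^{-\Omega(n)}$ over these vectors, the following holds for all $x\ne0$ in the corresponding space, all $\xi$ and all corruptions. In time $\widetilde O(nd\log(1/\Delta))$, with probability $1-p$, we can compute $z$ with*
$$\min_{|u|=1}\|z-ux\|_2\le\Delta\|x\|_2+C\nu/\|x\|_2.$$

*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and rescale the complex sampling vectors by $\sqrt2$. Both cases become Problem 1.3 with $M=b\|x\|_2^2\Pi$. In the real case, $b=1$ and $\Pi$ projects onto $\mathbb Rx$. In the complex case, $b=1/2$ and $\Pi$ projects onto the real plane $\mathbb Cx$.

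Apply Theorem 3.1 with $\delta=1/2$ and put $e=\|X-M\|_F$. Let $(t,v)$ be a top eigenpair of $X$, and set $z=\sqrt{t/b}\,v$. Weyl's inequality gives $|\|z\|_2-\|x\|_2|\le2e/\|x\|_2$. If $e\le\|x\|_2^2/4$, then $t\ge\|x\|_2^2/4$ and $t\|(I-\Pi)v\|_2\le e$. The distance in the statement is then $O(e/\|x\|_2)$. Otherwise that distance is at most $\|z\|_2+\|x\|_2\le10e/\|x\|_2$. Finally, rescale $\Delta$. ∎

## 4 Robust Spectral Reweighting

This section proves Lemma 3.2. For $w\in[0,1]^n$, write
$$A(w)=\frac1n\sum_iw_ia_ia_i^\top,\qquad S(w)=\frac1n\sum_iw_i(a_ia_i^\top-I),$$
and let $A_G(w)$ be the first sum restricted to $G$.

The algorithm first prunes the data to a set $T$ whose second moment is within $\widetilde O(\eta)$ of the identity. It then plays a matrix game to reach accuracy $O(\zeta\eta)$. Pruning makes the ratio of width to accuracy in this game polylogarithmic, whatever the value of $r$. Set
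$$\tau=\frac{180\ell^2}\zeta,\quad\Lambda=\eta(1+50\ell+2\tau),\quad W=10\Lambda,\quad\gamma=\frac{\zeta\eta}{2W},\quad N=\Big\lceil\frac\ell{\gamma^2}\Big\rceil,\quad\omega=\frac{\zeta\eta}{2+W}.$$
The game is played over the convex sets
$$\mathcal W=\Big\{w\in[0,1]^n:\ w_i=0\text{ for }i\notin T,\ \sum_{i\in T}(1-w_i)\le\epsilon n\Big\},$$
$$\mathcal Y=\{Y=Y^\top:\ \|Y\|_F\le3\beta,\ \|Y\|_2\le W\}.$$

**Algorithm 1** (Robust Spectral Reweighting)

**Input:** $a_1,\dots,a_n$. **Output:** weights $w$.

1. Let $T=\{i:\|a_i\|_2^2\le2n\}$.
2. Repeat $3\ell^2$ times:
   - Let $Q=A(\mathbf 1_T)-(1-50\eta\ell)I$.
   - Compute a $\frac12$-sketch $\widehat U$ of $U=Q^{2\ell}/\operatorname{tr}Q^{2\ell}$.
   - Delete from $T$ every $i$ with $a_i^\top\widehat Ua_i>\tau$.
3. For $t=1,\dots,N$:
   - Compute an $\omega$-sketch $\widehat U_t$ of $U_t\propto\exp(\gamma\sum_{s<t}Z_s)$.
   - Let $(w^t,Y_t)$ minimize $\langle S(w)-Y,\widehat U_t\rangle$ over $\mathcal W\times\mathcal Y$.
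   - Let $Z_t=(S(w^t)-Y_t)/(2W)$.
4. Return $w=\frac1N\sum_tw^t$.

The next lemma, proved in Appendix A, contains everything we need about the clean vectors.

**Lemma 4.1.** *If $n\ge C\zeta^{-2}dr$, the following event $\mathcal E$ has probability at least $1-4\exp(-\zeta^2n/(128r))$.*

- **(E1)** $\|\frac1n\sum_i\bar a_i\bar a_i^\top-I\|_2\le\zeta\eta$.
- **(E2)** $\|\sum_{i\in F}\bar a_i\bar a_i^\top\|_2\le15(\eta n+|F|\ell)$ *for all* $F\subseteq[n]$.
- **(E3)** *For all $H$ and all $\mu\in\mathbb R$,*
$$\Big|\frac1n\sum_i|q_i(H)-\mu|-\mathbb E|q(H)-\mu|\Big|\le\zeta\big(\|H\|_F+\eta\|H\|_*+|\mu|\big).$$

**Lemma 4.2.** *On $\mathcal E$, let $w$ be admissible and put $u_i=1-w_i\mathbf 1_{i\in G}$. Then, for all $H$,*
$$\frac1n\sum_iu_i|q_i(H)|\le3\beta\|H\|_F+\zeta\eta\|H\|_*,\tag{4}$$
$$\Big|\frac1n\sum_{i\in G}w_iq_i(H)\Big|\le3\beta\|H\|_F+2\zeta\eta\|H\|_*,\tag{5}$$
$$(1-46\eta\ell)I\preceq A_G(w)\preceq(1+\eta)I.\tag{6}$$

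*Proof.* For $t>0$ and real $x$, we have $(|x|-t)_+=\frac12(|x-t|+|x+t|)-t$ and $(|x|-t)_+\le x^2/(4t)$. Use $u_i|q_i|\le u_it+(|q_i|-t)_+$ and apply (E3) with $\mu=\pm t$. The left side of (4) is at most
$$(2\epsilon+2\zeta)t+\frac{\|H\|_F^2}{2t}+\zeta\|H\|_F+\zeta\eta\|H\|_*.$$
For the best $t$, the first two terms sum to $2\sqrt{\epsilon+\zeta}\,\|H\|_F\le2\beta\|H\|_F$. This proves (4), and (5) follows from (4) and (E1).

Next, average (E2) over a random set that contains each $i$ with probability $u_i$. Since $\sum_iu_i\le2\eta n$, we get $\|\frac1n\sum_iu_i\bar a_i\bar a_i^\top\|_2\le45\eta\ell$. Together with (E1), this proves (6). ∎

In the rest of this section we assume $\mathcal E$ and that all sketches succeed. We give each sketch failure probability $p/(2(3\ell^2+N))$.

**Lemma 4.3.** *After Step 2, $|G\setminus T|\le\zeta\eta n$ and $A(\mathbf 1_T)\preceq(1+e^2\Lambda)I$.*

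*Proof.* By (E1), Step 1 keeps all of $G$. Let $F$ be the set of good indices deleted in one round. Each has $a_i^\top Ua_i>\tau/2$, so (E2) gives $|F|\tau/2\le15(\eta n+|F|\ell)$. Hence $|F|\le60\eta n/\tau=\zeta\eta n/(3\ell^2)$. This proves the first claim. It also shows that $\mathbf 1_T$ stays admissible, so $Q\succ0$ throughout by (6).

Let $Q'$ be the value of $Q$ after a round, so that $0\prec Q'\preceq Q$. Every surviving index has $a_i^\top Ua_i\le2\tau$. Using this for the bad indices and (6) for the good ones,
$$\langle U,Q'\rangle\le\eta+50\eta\ell+2\epsilon\tau\le\Lambda.$$

If $Q'v=tv$ with $\|v\|_2=1$, Jensen's inequality gives $v^\top Q^{2\ell}v\ge(v^\top Qv)^{2\ell}\ge t^{2\ell}$. Put $k=2\ell+1$. Summing over an eigenbasis of $Q'$ and then applying Hölder's inequality,
$$\operatorname{tr}Q'^k\le\operatorname{tr}(Q^{2\ell}Q')\le\Lambda\operatorname{tr}Q^{2\ell}\le e\Lambda(\operatorname{tr}Q^k)^{1-1/k}.$$
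So the potential $\phi=\ln\big((\operatorname{tr}Q^k)^{1/k}/(e\Lambda)\big)$ satisfies $\phi'\le(1-1/k)\phi$. Initially $\|Q\|_2\le2n+\Lambda$ and $\Lambda\ge50/\sqrt n$, so $\phi\le2\ell$. After $3\ell^2$ rounds, $\phi\le2\ell e^{-\ell}\le1$. Thus $\|Q\|_2\le e^2\Lambda$. ∎

**Lemma 4.4.** *The output $w$ is admissible and satisfies (3).*

*Proof.* By Lemma 4.3, every $w'\in\mathcal W$ is admissible. That lemma and (6) also give $\|S(w')\|_2\le W$ and $\|A(w')\|_2\le1+W$. In particular, $\|Z_t\|_2\le1$.

The vector $w^*=\mathbf 1_{T\cap G}$ lies in $\mathcal W$. By (5) and Lemma 2.1, some $Y^*\in\mathcal Y$ has $\|S(w^*)-Y^*\|_2\le2\zeta\eta$. Therefore $\langle S(w^t)-Y_t,\widehat U_t\rangle\le2\zeta\eta$ for all $t$. Replacing $\widehat U_t$ by $U_t$ changes this inner product by at most $\omega(1+W)+3\beta\omega\le\zeta\eta$.

Let $\bar Y=\frac1N\sum_tY_t$. Lemma 2.2 yields
$$S(w)-\bar Y\preceq(3\zeta\eta+4W\gamma)I=5\zeta\eta I.$$
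For $H\succeq0$, this bound and (5) give
$$\frac1n\sum_{i\in B}w_ia_i^\top Ha_i\le\epsilon\operatorname{tr}H+\langle S(w),H\rangle-\frac1n\sum_{i\in G}w_iq_i(H)\le(\epsilon+7\zeta\eta)\operatorname{tr}H+6\beta\|H\|_F.$$
For general $H$, apply this to $H_++H_-$. ∎

**Lemma 4.5.** *Algorithm 1 has the cost stated in Lemma 3.2.*

*Proof.* We suppress factors polynomial in $1/\delta$. Since $W=\widetilde O(\eta)$, the number of rounds and all polynomial degrees are $\widetilde O(1)$. Every sketch has rank $\widetilde O(\omega^{-2})=\widetilde O(r)$.

The vector $w^t$ is found by sorting: remove up to $\epsilon n$ units of weight from the largest positive values of $a_i^\top\widehat U_ta_i-1$ with $i\in T$. By von Neumann's trace inequality, $Y_t$ can be taken to share eigenvectors with $\widehat U_t$. It maps each positive eigenvalue $x$ of $\widehat U_t$ to $\min(W,bx)$, where $b$ is as large as the Frobenius constraint permits, and it vanishes on the kernel. So $Y_t$ has rank $\widetilde O(r)$.

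All work other than block products therefore takes time $\widetilde O(nd+dr^2)=\widetilde O(nd)$. ∎

Lemmas 4.4 and 4.5 prove Lemma 3.2.

## 5 Robust Subgradient Descent

This section proves Lemma 3.3. We assume $\mathcal E$ and fix an admissible $w$ that satisfies (3).

Given $X\succeq0$, let $\rho_i=a_i^\top Xa_i-y_i$, and let $m$ be a $w$-weighted median of these residuals. Put $s_i=\operatorname{sign}(\rho_i-m)$ when $\rho_i\ne m$. Because $m$ is a median, we can choose $s_i\in[-1,1]$ on the ties so that $\sum_iw_is_i=0$. Define
$$\Gamma=\frac1n\sum_iw_is_ia_ia_i^\top.\tag{7}$$
Set $\alpha=\delta/10$, $k_0=\lceil4r/\zeta^2\rceil$ and $L_j=16\sqrt j/\zeta$.

**Algorithm 2** (Robust Subgradient Descent)

**Input:** the samples, $w$ and $\Delta$. **Output:** a PSD matrix of rank at most $r$.

*Procedure* Direction$(X)$:

1. Compute $m$ and the $s_i$, which define $\Gamma$ implicitly.
2. Apply Lemma 2.4 to $\lambda I-\Gamma$ with rank $k_0$ and accuracy $\zeta/3$, obtaining $P_0$ and $t$.
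3. Let $V=\operatorname{range}X+\operatorname{range}P_0$, and let $P_\perp$ project onto $V^\perp$.
4. Let $\theta=2\lambda$ if $m\ge0$, and $\theta=\max(0,t-\lambda)$ if $m<0$.
5. Return $\widehat\Gamma=(\Gamma+\theta I)-P_\perp(\Gamma+\theta I)P_\perp$.

*Main procedure:*

1. Let $X=0$. Let $R$ be $4/n$ times the sum of the $n-\lfloor\epsilon n\rfloor$ smallest values $|y_i|$.
2. Run $\lceil\log_2(8\sqrt r/\Delta)\rceil$ epochs. In each epoch:
   - Let $X_0=X$ and $R_0=R$.
   - For $j=1,2,\dots$, set
   $$X_j=\Big(X_{j-1}-\frac{\alpha R_{j-1}}{L_j^2}\,\mathrm{Direction}(X_{j-1})\Big)_+,\qquad R_j^2=\Big(1-\frac{\alpha^2}{2L_j^2}\Big)R_{j-1}^2.$$
   Stop at the first index $J$ with $R_J\le R/4$.
   - Let $X'$ be a best rank-$r$ approximation of $X_J$. If $\|X'-X\|_F\le2R$, replace $X$ by $X'$.
   - Halve $R$.
3. Return $X$.

The threshold comes from the following property of Gaussian quadratic forms, proved in Appendix B. Let $\Phi(D)=\min_\mu\mathbb E|q(D)-\mu|$.

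**Lemma 5.1.** *Every symmetric $D$ satisfies $\Phi(D)\ge\|D\|_F/7$. If $D$ has at most $r$ negative eigenvalues, then $2\operatorname{tr}D_-\le(\sqrt{\pi r}+C_2)\,\Phi(D)$, where $C_2$ is a universal constant.*

We now fix $C_0=\max(200,C_2+91)$. The analysis uses three quantities that the algorithm does not know:
$$D=X-M,\qquad\mu=m-\operatorname{tr}D,\qquad\kappa=\frac1n\sum_{i\in G}w_is_i.$$
Since $\sum_iw_is_i=0$, we have $|\kappa|\le\epsilon$.

**Lemma 5.2.** *For every $X\succeq0$ and every $H$,*
$$|\langle\Gamma-\kappa I,H\rangle|\le2\|H\|_F+(\epsilon+8\zeta\eta)\|H\|_*,\tag{8}$$
$$|\mu|\le8\|D\|_F+4\zeta\eta\|D\|_*+4\nu,\tag{9}$$
$$\langle\Gamma-\kappa I,D\rangle\ge\Phi(D)-10\beta\|D\|_F-(\epsilon+9\zeta\eta)\|D\|_*-(3\epsilon+2\zeta)|\mu|-2\nu.\tag{10}$$

*Proof.* By (7),
$$\langle\Gamma-\kappa I,H\rangle=\frac1n\sum_{i\in G}w_is_iq_i(H)+\frac1n\sum_{i\in B}w_is_ia_i^\top Ha_i.\tag{11}$$
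By (E3), $\frac1n\sum_i|q_i(H)|\le(\sqrt2+\zeta)\|H\|_F+\zeta\eta\|H\|_*$. Adding (3) gives (8).

For $i\in G$ we have $\rho_i-m=q_i(D)-\mu-\xi_i$. Each of the sets $\{i:\rho_i\ge m\}$ and $\{i:\rho_i\le m\}$ carries at least half of the total weight. So each carries good weight at least $(1-2\epsilon-\zeta)n/2-\epsilon n\ge n/4$. On one of them, every good index has $|q_i(D)-\xi_i|\ge|\mu|$. Hence $|\mu|/4\le\frac1n\sum_i|q_i(D)|+\nu$, which gives (9).

Finally, use $s_i(\rho_i-m)=|\rho_i-m|$, and then (E3) and (4):
$$\begin{aligned}\frac1n\sum_{i\in G}w_is_iq_i(D)&\ge\frac1n\sum_{i\in G}w_i|q_i(D)-\mu|-\epsilon|\mu|-2\nu\\&=\frac1n\sum_{i=1}^n(1-u_i)|q_i(D)-\mu|-\epsilon|\mu|-2\nu\\&\ge\Phi(D)-4\beta\|D\|_F-2\zeta\eta\|D\|_*-(3\epsilon+2\zeta)|\mu|-2\nu.\end{aligned}$$
Bounding the second sum in (11) by (3) proves (10). ∎

The ideal trace penalty is $\theta=\lambda-\kappa$. The next lemma shows that the algorithm's choice errs on the harmless side of this value.

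**Lemma 5.3.** *If the call to Lemma 2.4 succeeds, then $0\le\theta\le2\lambda$ and*
$$P_\perp(\Gamma+\theta I)P_\perp\succeq0,\qquad(\kappa+\theta-\lambda)\operatorname{tr}D\ge-2\lambda|\mu|.$$

*Proof.* By (8) and Lemma 2.1, we can write $\Gamma-\kappa I=Y+E$ with $\|Y\|_F\le2$ and $\|E\|_2\le\epsilon+8\zeta\eta$. Then $\sigma_{k_0+1}(Y)\le2/\sqrt{k_0}\le\zeta\eta$, so
$$\sigma_{k_0+1}(\lambda I-\Gamma)\le(\lambda-\kappa)+\epsilon+9\zeta\eta=2\lambda-\kappa-\zeta\eta.$$
The right side is at most $3\eta$, so $t\le2\lambda-\kappa$. Consequently,
$$\max(0,t-\lambda)\le\lambda-\kappa\le2\lambda.\tag{12}$$
In both cases of the algorithm, $t-\lambda\le\theta\le2\lambda$. Since $\|P_\perp(\lambda I-\Gamma)P_\perp\|_2\le t$, the semidefinite inequality follows.

By (12) and the choice of $\theta$, we have $(\kappa+\theta-\lambda)m\ge0$. Also $|\kappa+\theta-\lambda|\le2\lambda$. Substituting $\operatorname{tr}D=m-\mu$ proves the last claim. ∎

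**Lemma 5.4.** *If the call to Lemma 2.4 succeeds, the output of Direction$(X)$ satisfies*
$$\langle\widehat\Gamma,D\rangle\ge\alpha\|D\|_F-3\nu,\qquad\|\widehat\Gamma\|_F\le2+4\eta\sqrt{2\dim V}.$$
*For every $h\ge0$, the matrix $(X-h\widehat\Gamma)_+$ has rank at most $\dim V\le\operatorname{rank}X+k_0$.*

*Proof.* **Correlation.** We have $P_\perp DP_\perp=-P_\perp MP_\perp\preceq0$. By Lemma 5.3,
$$\langle\widehat\Gamma,D\rangle\ge\langle\Gamma+\theta I,D\rangle\ge\langle\Gamma-\kappa I,D\rangle+\lambda\operatorname{tr}D-2\lambda|\mu|.$$
Insert (10). The total coefficient of $|\mu|$ is $3\epsilon+2\zeta+2\lambda\le22\beta^2\le\beta/4$. By (9), this term costs at most $2\beta\|D\|_F+\zeta\eta\|D\|_*+\nu$. Since $\|D\|_*-\operatorname{tr}D=2\operatorname{tr}D_-$, we obtain
$$\langle\widehat\Gamma,D\rangle\ge\Phi(D)-2\lambda\operatorname{tr}D_--12\beta\|D\|_F-3\nu.$$

The form $D$ is nonnegative on $\ker M$, so it has at most $r$ negative eigenvalues. Thus $20\zeta\eta\operatorname{tr}D_-\le20\zeta\|D\|_F\le\beta\|D\|_F$. Lemma 5.1 and (1) give
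$$\Phi(D)-2\epsilon\operatorname{tr}D_-\ge(1-\epsilon\sqrt{\pi r}-C_2\epsilon)\Phi(D)\ge\frac{\delta+91\sqrt\epsilon}7\|D\|_F.$$
Combining these bounds,
$$\langle\widehat\Gamma,D\rangle\ge\Big(\frac\delta7-13\sqrt\zeta\Big)\|D\|_F-3\nu\ge\alpha\|D\|_F-3\nu.$$

**Norm.** The map $Z\mapsto Z-P_\perp ZP_\perp$ is an orthogonal projection, and matrices in its image have rank at most $2\dim V$. By (8) and $|\kappa+\theta|\le3\lambda$,
$$\|\widehat\Gamma\|_F^2=\langle\Gamma+\theta I,\widehat\Gamma\rangle\le2\|\widehat\Gamma\|_F+4\lambda\|\widehat\Gamma\|_*\le\big(2+4\eta\sqrt{2\dim V}\big)\|\widehat\Gamma\|_F.$$

**Rank.** The quadratic form of $X-h\widehat\Gamma$ vanishes on $V^\perp$. Its positive eigenspace therefore meets $V^\perp$ only at zero, and has dimension at most $\dim V$. ∎

*Proof of Lemma 3.3.* Since $\alpha^2/(2L_j^2)=\alpha^2\zeta^2/(512j)$, each epoch has length $J\le\exp(O(\alpha^{-2}\zeta^{-2}))=\exp(O(\delta^{-6}))$. Divide the failure probability $p/2$ among all calls to Lemma 2.4, and assume that they all succeed.

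**One epoch.** Suppose an epoch starts with $\|X-M\|_F\le R$ and $R\ge48\nu/\alpha$. At step $j$, Lemma 5.4 gives $\dim V\le r+jk_0\le6jr/\zeta^2$, and hence $\|\widehat\Gamma\|_F\le L_j$. Also $R_{j-1}\ge R/4$, so $3\nu\le\alpha R_{j-1}/4$.

Put $e_j=\|X_j-M\|_F$ and $h=\alpha R_{j-1}/L_j^2$. Assume inductively that $e_{j-1}\le R_{j-1}$. Projection onto the PSD cone does not increase the distance to $M$, so
$$e_j^2\le e_{j-1}^2-2h\alpha\Big(e_{j-1}-\frac{R_{j-1}}4\Big)+h^2L_j^2.$$
The right side is convex in $e_{j-1}$. At $e_{j-1}=R_{j-1}$ it equals $R_j^2$. At $e_{j-1}=0$ it equals $\frac32\alpha^2R_{j-1}^2/L_j^2\le R_j^2$. Thus $e_j\le R_j$, and in particular $e_J\le R/4$.

Since $M$ has rank at most $r$, we have $\|X'-X_J\|_F\le e_J$, so $\|X'-M\|_F\le R/2$. Then $\|X'-X\|_F\le3R/2$, and $X'$ is accepted. The bound $\|X-M\|_F\le R$ therefore still holds after $R$ is halved.

**The initial radius.** Let $F$ index the $n-\lfloor\epsilon n\rfloor$ smallest values $|y_i|$. By (E1),
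$$\frac1n\sum_{i\in F}|y_i|\le\frac1n\sum_{i\in G}|y_i|\le2\operatorname{tr}M+\nu.$$
The vector $\mathbf 1_F$ is admissible, because $|F\cap G|\ge(1-2\epsilon)n$. So (5) gives
$$\frac1n\sum_{i\in F}|y_i|\ge(1-2\epsilon-3\beta-2\zeta)\operatorname{tr}M-\nu\ge\tfrac12\operatorname{tr}M-\nu.$$
Hence the initial radius satisfies $2\operatorname{tr}M-4\nu\le R\le8\operatorname{tr}M+4\nu$.

**The final error.** By the acceptance test, $X$ moves a total distance of at most $4R$ from any epoch of radius $R$ onward. If $\nu>\operatorname{tr}M/4$, the initial radius is at most $36\nu$, and the final error is at most $\|M\|_F+144\nu\le148\nu$.

Otherwise the initial radius is at least $\operatorname{tr}M\ge\|M\|_F$. The bound $\|X-M\|_F\le R$ is then preserved by every epoch with $R\ge48\nu/\alpha$. If all epochs are of this kind, the final error is at most $\Delta\|M\|_F+\nu$, because $\operatorname{tr}M\le\sqrt r\|M\|_F$. If not, let $R$ be the first radius below $48\nu/\alpha$. The final error is at most $5R\le2400\nu/\delta$.

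**Running time.** All subspaces have dimension $k=O(Jr/\zeta^2)$. Computing the residuals, or multiplying $\Gamma$ by a $d\times k$ matrix, takes $O(k/r)$ block products. The matrix $X_{j-1}-h\widehat\Gamma$ is supported on $V+\Gamma V$, so its positive part takes time $O(dk^2)$. The same bound covers the truncation and the acceptance test. Since $dr^2\le nd$, the stated cost follows. ∎

## 6 Conclusions and Future Directions

We have shown that one reweighting of the sampling vectors supports fast recovery of every low-rank PSD matrix from an optimal number of samples. The tolerated corruption matches the low-degree barrier $1/\sqrt{\pi r}$ to leading order in $r$.

Several questions remain. Our two bounds do not determine the threshold at a fixed small rank. The factor $K_\delta$ is a universal constant when $\epsilon\le c/\sqrt r$, but it grows exponentially near the threshold, and a polynomial dependence would be preferable. Finally, our lower bound exceeds $dr$ only for $r$ up to about $d^{1/5}$, so a different threshold may govern larger ranks.

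## A Omitted Proofs in Section 4

*Proof of Lemma 4.1.* We use two bounds from [9]. An $s\times d$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt d+t$, except with probability $e^{-t^2/2}$. For $s\ge d$, its least singular value is at least $\sqrt s-\sqrt d-t$, with the same exceptional probability.

**(E1).** Take $s=n$ and $t=\zeta\eta\sqrt n/8\ge\sqrt d$. Then (E1) fails with probability at most $2\exp(-\zeta^2n/(128r))$. Integrating the same tail bounds gives
$$\mathbb E\Big\|\frac1n\sum_i\bar a_i\bar a_i^\top-I\Big\|_2\le C\sqrt{d/n}.\tag{13}$$

**(E2).** For a set of size $s\ge1$, take $t^2=2\eta n+4s\ln n$. Since $d\le\eta n$, the squared norm is at most $3(s+d+t^2)\le15(\eta n+s\ell)$. A union bound over all sets gives failure probability at most $\sum_{s\ge1}n^se^{-\eta n}n^{-2s}\le e^{-\eta n}$.

**(E3).** Let $\mathbf A$ be the matrix with rows $\bar a_i^\top$. Let $Z(\mathbf A)$ be the supremum of the left side of (E3) over all $(H,\mu)$ with $\|H\|_F+\eta\|H\|_*+|\mu|\le1$. By homogeneity, it suffices to show that $Z\le\zeta$.

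Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] give
$$\mathbb EZ\le4\sqrt r\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i(\bar a_i\bar a_i^\top-I)\Big\|_2+\frac4{\sqrt n}\le C\sqrt{\frac{dr}n}\le\frac\zeta8.$$
The second inequality removes the signs, at the cost of a factor two, and uses (13).

Let $\mathcal K$ be the set of $n\times d$ matrices of norm at most $2\sqrt n$. Condition (E1) implies $\mathbf A\in\mathcal K$. For $\mathbf A,\mathbf A'\in\mathcal K$,
$$|Z(\mathbf A)-Z(\mathbf A')|\le\sup_{\|H\|_F\le1}\frac1n\sum_i\big|(\bar a_i-\bar a_i')^\top H(\bar a_i+\bar a_i')\big|\le\frac4{\sqrt n}\|\mathbf A-\mathbf A'\|_F.$$
Extend $Z|_{\mathcal K}$ to a function $\widetilde Z$ on all matrices with the same Lipschitz constant. Markov's inequality gives $\Pr(Z>\zeta/2)\le1/4$, and also $\Pr(\mathbf A\notin\mathcal K)\le1/4$. So $\widetilde Z$ has a median at most $\zeta/2$. Gaussian concentration gives $\Pr(\widetilde Z>\zeta)\le\exp(-n\zeta^2/128)$.

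Under (E1) we have $Z=\widetilde Z$. Adding the three failure probabilities completes the proof. ∎

## B Omitted Proofs in Section 5

*Proof of Lemma 5.1.* The variable $Z=q(D)-\mu$ is a polynomial of degree two in Gaussians, so hypercontractivity gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac19\sqrt{2\|D\|_F^2+\mu^2}.\tag{14}$$
This proves the first claim.

Let $t_1,\dots,t_r$ be the moduli of the negative eigenvalues of $D$, padded with zeros. Let $g_1,\dots,g_r$ be independent standard Gaussians. Diagonalize $D$ and average out the coordinates with positive eigenvalues. Jensen's inequality gives
$$\mathbb E|q(D)-\mu|\ge\mathbb E\Big|\sum_{j=1}^rt_j(g_j^2-1)+\mu\Big|.$$
The right side is convex and symmetric in $(t_1,\dots,t_r)$. It therefore does not increase when every $t_j$ is replaced by their average. Hence
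$$\Phi(D)\ge2b_r\operatorname{tr}D_-,\qquad\text{where }b_r=\frac1{2r}\min_\mu\mathbb E|\chi_r^2-\mu|.$$

The Wasserstein-1 distance between $(\chi_r^2-r)/\sqrt{2r}$ and $\mathcal N(0,1)$ is at most $C/\sqrt r$, by the $L^1$ Berry–Esseen theorem [6]. The function $x\mapsto|x-\mu|$ is 1-Lipschitz, and $\min_\mu\mathbb E|g_1-\mu|=\sqrt{2/\pi}$. It follows that $b_r\ge1/\sqrt{\pi r}-C/r$. The first claim, applied to a projector of rank $r$, gives $b_r\ge1/(14\sqrt r)$. Therefore
$$\frac1{b_r}-\sqrt{\pi r}=\frac{\sqrt{\pi r}}{b_r}\Big(\frac1{\sqrt{\pi r}}-b_r\Big)\le14\sqrt\pi\,C=:C_2.\qquad∎$$

## C Counter-examples Above the Threshold

**Theorem C.1.** *Let $\delta\in(0,1)$ and $1\le r\le d$. There are distributions $\mathcal Q$ and $\mathcal P_U$ on pairs $(a,y)$, where $U$ ranges over $d\times r$ matrices with orthonormal columns, with the following properties.*

1. *$\mathcal P_U$ is a mixture of the noiseless model for $M=UU^\top$ and an outlier distribution of weight at most $(1+\delta)/\sqrt{\pi r}$.*
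2. *Under $\mathcal Q$, the vector $a\sim\mathcal N(0,I)$ is independent of $y$.*
3. *Let $\mathbb Q=\mathcal Q^{\otimes n}$ and $\mathbb P=\mathbb E_U\mathcal P_U^{\otimes n}$, with $U$ uniformly random. Let $f\in L^2(\mathbb Q)$ be a polynomial of degree at most $k$ in $(a_1,\dots,a_n)$, with coefficients depending arbitrarily on $(y_1,\dots,y_n)$. Then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\frac{Cr(r+k)\sqrt n}{\delta^2d}\sqrt{\operatorname{Var}_{\mathbb Q}f},$$
*provided that the fraction on the right is at most one.*

*Proof.* **Construction.** Let $p_r$ be the density of $\chi_r^2$. Define the law of a pair $(y,t)$ by normalizing the sum of three measures:

- $y$ has density $p_r(y)$, and $t=y$;
- $y$ has density $p_r(y)(y-r)_+/r$, and $t=0$;
- $y$ has density $\delta\,p_r(y)(r-y)_+/r$, and $t=(1+1/\delta)r$.

Given $(y,t)$, let $U^\top a$ be uniform on the sphere of radius $\sqrt t$. Let the component of $a$ orthogonal to $U$ be an independent standard Gaussian. This defines $\mathcal P_U$, and the first measure is the noiseless model. Let $\mathcal Q$ have the same law of $y$, with $a$ an independent standard Gaussian.

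Integration by parts and Stirling's inequality give
$$\frac{\mathbb E(\chi_r^2-r)_+}r=\frac{\mathbb E(r-\chi_r^2)_+}r=\frac{(r/2)^{r/2}e^{-r/2}}{(r/2)!}\le\frac1{\sqrt{\pi r}}.$$
This proves the first two claims. Moreover, $\mathbb E[t-r\mid y]=0$, because $(y-r)-(y-r)_++(r-y)_+=0$.

**Expansion.** Let $\psi_j$ be the orthonormal Laguerre polynomials for $\chi_r^2$, and put $m_j(y)=\mathbb E[\psi_j(t)\mid y]$. Then $m_0=1$ and $m_1=0$. With $(\cdot)_i$ denoting the rising factorial,
$$\psi_j(t)=\binom{j+r/2-1}{j}^{1/2}\sum_{i=0}^j\binom ji\frac{(-t/2)^i}{(r/2)_i}.$$
It follows that $\psi_j(t)^2\le r^j(1+t/r)^{2j}$ for $t\ge0$. The noiseless component has $\mathbb E\psi_j(t)^2=1$. By Jensen's inequality, $\mathbb Em_j^2\le(9r/\delta^2)^j$.

Consider a polynomial in $a$. Averaging it over rotations of $U^\top a$ and over the orthogonal Gaussian component gives a polynomial in $\|U^\top a\|_2^2$. This averaging preserves its mean given $y$, under both $\mathcal P_U$ and $\mathcal Q$. Also, $\psi_j(\|U^\top a\|_2^2)$ lies in the Hermite chaos of degree $2j$. Expanding in the $\psi_j$ for each sample therefore gives $\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}[fF]$, where
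$$F=\mathbb E_U\sum_{j_1+\dots+j_n\le k/2}\ \prod_{i=1}^nm_{j_i}(y_i)\,\psi_{j_i}(\|U^\top a_i\|_2^2).$$
Terms with different multi-indices are orthogonal under $\mathbb Q$, and $\mathbb E_{\mathbb Q}F=1$.

**Second moment.** Let $U'$ be an independent copy of $U$, and put $\varrho=\|U^\top U'\|_2$. On the chaos of degree $2j$, the correlation operator between $U^\top a$ and $U'^\top a$ is $(U^\top U')^{\otimes2j}$. Hence
$$\big|\mathbb E_a\,\psi_j(\|U^\top a\|_2^2)\,\psi_j(\|U'^\top a\|_2^2)\big|\le\varrho^{2j}.$$
For fixed unit vectors $v,v'\in\mathbb R^r$, we have $\Pr(|\langle Uv,U'v'\rangle|>s)\le2e^{-ds^2/2}$. Two $\frac14$-nets give $\Pr(\varrho>2s)\le2\cdot81^re^{-ds^2/2}$. Integrating, $\mathbb E\varrho^{2j}\le(C(r+j)/d)^j$.

Put $x=9Cr(r+k)/(\delta^2d)$. With a large enough constant in the statement, its hypothesis gives $x\sqrt n\le1/2$. Since $m_1=0$,
$$\mathbb E_{\mathbb Q}F^2\le(1+x^2+x^3+\cdots)^n\le e^{2nx^2}\le1+4nx^2.$$
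Applying Cauchy–Schwarz to $\mathbb E_{\mathbb Q}[(f-\mathbb E_{\mathbb Q}f)(F-1)]$ proves the third claim. ∎

**Recovery would solve this testing problem.** By Chernoff's bound, $n$ samples from $\mathcal P_U$ are $\epsilon$-corrupted for $\epsilon=(1+2\delta)/\sqrt{\pi r}$, except with probability $\exp(-c\delta^2n/\sqrt r)$. Suppose an algorithm returns $X$ with $\|X-UU^\top\|_F\le\Delta\sqrt r$. On a held-out sample, check whether
$$|y-r-(a^\top Xa-\operatorname{tr}X)|\le10\Delta\sqrt r.$$
By Chebyshev's inequality, a clean sample passes with probability at least $0.98$. So a sample from $\mathcal P_U$ passes with probability at least $0.4$.

Under $\mathcal Q$, the response is independent of $a$ and has density at most $p_r(y)(1+|y-r|/r)$. The probability of passing then tends to zero with $\Delta$, uniformly in $r$ and $X$. Thus recovery to a small constant relative error distinguishes the two distributions, using constantly many held-out samples.

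**The threshold is not information-theoretic.** Let $\epsilon$ and $\zeta$ be small universal constants, and let $n\ge C\zeta^{-2}dr$. The proofs of (E3) and (4) do not use (1), so both still apply. In the noiseless problem, suppose that a symmetric $X$ of rank at most $r$ fits $(1-\epsilon)n$ of the input pairs exactly. Put $D=X-M$ and $\mu=-\operatorname{tr}D$.

Then $q_i(D)=\mu$ for at least $(1-2\epsilon)n$ good indices, and $\eta\|D\|_*\le\sqrt2\|D\|_F$. By (E3) and (4), $\mathbb E|q(D)-\mu|\le C\beta(\|D\|_F+|\mu|)$. For small $\beta$, this contradicts (14) unless $D=0$. So $O(dr)$ samples determine $M$ under a constant fraction of corruption, at every rank.
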